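# Personalizing Path-Specific Effects When No Study Measures Everything

Claude

*Autonomous unpublished manuscript*

## Abstract

A path-specific policy tailors treatment to a unit along some causal pathways and holds the others at a reference level. Identification of the response to such a policy is well understood when all variables of the causal graph are measured together. In practice, treatments, mediators and outcomes are often recorded in different studies.

We extend the identification and completeness theorems for path-specific policies to any finite collection of observational and experimental studies, each recording an arbitrary subset of the variables. Each study contributes certain vertex sets, which we call tiles. The response is identified if and only if the sums attached to the tiles determine one larger sum, for arbitrary real arrays.

A graphical rule that adds and removes tiles is always sufficient, and it identifies responses that do-calculus cannot. The rule is also necessary if no three studies omit pairwise incomparable sets of variables, or if the omitted variables are arranged along a forest. It is decidable in polynomial time in the first case and PSPACE-complete in the second. Some restriction is unavoidable: in general, identification from marginal distributions is undecidable.

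## Introduction

Choosing a treatment for an individual requires knowing how outcomes respond to rules that map characteristics to actions. When only some mechanisms of the treatment are of interest, the rule should act along those mechanisms alone. Shpitser and Sarkar (2017) introduced these path-specific policies. Their main result, developed further by Shpitser and Sherman (2018), is an identification criterion that is sound, and complete for unrestricted policies.

That result takes as input one joint distribution over all variables of the graph. In this paper we remove this requirement. Theorems 1 and 2 give a necessary and sufficient condition for every graph and every collection of partial studies, with the earlier criterion as the case of one complete study. Theorem 3 makes the condition graphical in two broad settings. Theorem 4 shows that no algorithm covers all settings.

### Why Combine Partial Studies?

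Suppose we wish to optimize the direct effect of a drug while adherence is held at its level under a reference treatment. A short trial randomizes treatment but records only a biomarker of adherence. A laboratory study records adherence and the biomarker. A cohort records treatment, adherence and the outcome, but its treatment choices are confounded with adherence.

None of these studies reveals the effect of treatment on adherence, so the usual factorization of the response has a missing term. We will see that the three studies nevertheless determine the response, without any rank assumption.

## Preliminaries

### Graphs And Causal Models

Let $\mathcal G$ be an acyclic directed mixed graph on $\mathbf V$. The *districts* of $\mathbf S\subseteq\mathbf V$ are its components under the bidirected edges within $\mathbf S$.

A *model* has a finite state space for each $V\in\mathbf V$, independent hidden variables $\mathbf H$, and a kernel for each $V$ given its observed and hidden parents. Two vertices may share a hidden parent only if a bidirected edge joins them. We assume independent errors and $p(\mathbf V)>0$. Define

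$$Q[\mathbf S]=\mathbb E_{\mathbf H}\prod_{V\in\mathbf S}p(V\mid \mathrm{pa}(V),\mathbf H).$$

This function is positive and factorizes over the districts of $\mathbf S$.

### Responses To Path-Specific Policies

A policy for a treatment $A$ is represented by a new vertex $P$ with the state space of $A$. Its parents are the variables or earlier policies it reads, and it has a kernel $f_P$. Some edges $A\to V$ are *rerouted*, that is, replaced by $P\to V$. We require the resulting graph $\mathcal G_f$ to be acyclic.

The *supplier of $A$ at $V$* is $P$ if the edge was rerouted to $P$, and is $A$ otherwise. The supplier of $A$ at $A$ is $A$. A reference value is a policy without parents. Shpitser and Sarkar use two policies per treatment, which together take over all its outgoing edges.

Fix outcomes $\mathbf Y\subseteq\mathbf V$. Let $\mathbf N$ be the set of their ancestors in $\mathcal G_f$, including $\mathbf Y$. Let $\mathbf Y^*=\mathbf N\cap\mathbf V$, and let $\mathcal D$ be the set of districts of $\mathbf Y^*$. Define $Q_f[\mathbf D]$ like $Q[\mathbf D]$, with each kernel reading its suppliers. The edge g-formula (Shpitser and Tchetgen Tchetgen 2016) gives

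$$p(\mathbf Y(f))=\sum_{\mathbf N\setminus\mathbf Y}\ \prod_{P\in\mathbf N\setminus\mathbf V}f_P\prod_{\mathbf D\in\mathcal D}Q_f[\mathbf D].\tag{1}$$

### Partial Studies

Study $j$ partitions $\mathbf V$ into *randomized* variables $\mathbf X_j$, *recorded* variables $\mathbf O_j$ and *unrecorded* variables $\mathbf U_j$. It provides $p(\mathbf O_j(\mathbf x_j))$ for all $\mathbf x_j$. It is observational if $\mathbf X_j=\emptyset$.

The response is *identified* if, for all finite state spaces and all policies, any two models that agree on every study agree on (1). Since (1) is affine in each $f_P$, it makes no difference whether we quantify over deterministic or randomized policies.

## Identification From Several Distributions

For one complete observational study, the algorithm of Tian and Pearl (2002) is complete for ordinary interventions (Shpitser and Pearl 2006; Huang and Valtorta 2006). Completeness has since been established for conditional path-specific effects (Malinsky, Shpitser and Richardson 2019) and for collections of experiments (S. Lee, Correa and Bareinboim 2019; Kivva et al. 2022). It is also known for soft interventions (Correa and Bareinboim 2020) and nested counterfactuals (Correa, Lee and Bareinboim 2021). In all these results, each study records every variable that it does not set.

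The closest work allows unrecorded variables. J. Lee and Shpitser (2020) give a sound algorithm and prove it complete for ancestral margins. S. Lee and Bareinboim (2020) give a sufficient criterion that assembles the target from factors identified in separate studies. Our tiles adapt that idea to path-specific policies. Tikka, Hyttinen and Karvanen (2021) search over do-calculus derivations. These papers do not establish completeness for arbitrary margins.

We restate Tian and Pearl's reduction for one partial study. A *$j$-link* is a bidirected edge of $\mathcal G$, or a directed edge of $\mathcal G$ out of $\mathbf U_j$. The *$j$-components* of a set are its components under the $j$-links within it, ignoring direction. A set with one such component is *$j$-connected*.

A set is *available* in study $j$ if it can be obtained from $\mathbf V\setminus\mathbf X_j$ by repeating two operations: deleting a vertex with no child in the current set, and passing to a $j$-component.

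**Lemma 1.** *If $\mathbf S$ is available in study $j$, that study determines $q_j[\mathbf S]=\sum_{\mathbf S\cap\mathbf U_j}Q[\mathbf S]$.*

All proofs are in the Appendix.

## Path-Specific Policies From Partial Studies

### Tiles

A nonempty set $\mathbf T\subseteq\mathbf Y^*\setminus\mathbf X_j$ is a *tile of study $j$* if the following hold.

- **(T1)** It is a $j$-connected union of members of $\mathcal D$, and contains every unrecorded $\mathcal G$-parent of its members.
- **(T2)** Each unrecorded member lies outside $\mathbf Y$, and all its $\mathcal G_f$-children in $\mathbf N$ lie in $\mathbf T$.
- **(T3)** Each $A\in\mathbf V$ has the same supplier at all members of $\mathbf T\cap(\{A\}\cup\mathrm{ch}_{\mathcal G}(A))$.
- **(T4)** It is available in study $j$.

Condition (T3) extends the recanting district criterion to sets held together by unrecorded variables.

A *gap* is a variable in $\mathbf T\cap\mathbf U_j$ for some tile $\mathbf T$ of some study $j$. Let $\mathbf L$ be the set of gaps, and let $\partial\mathbf D=\mathbf L\cap(\mathbf D\cup\mathrm{pa}_{\mathcal G_f}(\mathbf D))$.

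Give each gap a nonempty finite index set. Give each $\mathbf D\in\mathcal D$ a real array $g_{\mathbf D}$ with one index for each gap in $\partial\mathbf D$. The *tile sums* and the *total* are

$$g[\mathbf T,j]=\sum_{\mathbf T\cap\mathbf U_j}\ \prod_{\mathbf D\subseteq\mathbf T}g_{\mathbf D},\qquad \mathrm{tot}(g)=\sum_{\mathbf L}\prod_{\mathbf D\in\mathcal D}g_{\mathbf D}.$$

A tile sum is an array in its remaining indices. The tiles are *rigid* if, for all choices of index sets, any two families $g,g'$ with equal tile sums have equal totals. The arrays need not be positive or normalized.

An *exchange* modifies a union of districts by adding a tile disjoint from it, or by removing a tile contained in it. The *exchange criterion* holds if some sequence of exchanges leads from $\emptyset$ to $\mathbf Y^*$.

### Identification Of Path-Specific Policies

**Theorem 1.** *The exchange criterion implies rigidity, and rigidity implies identification. Under rigidity the response is computed as follows. For each value of $\mathbf N\setminus\mathbf L$, take any real arrays whose tile sums equal the $q_j[\mathbf T]$, evaluated at the suppliers' values. Substitute these arrays for the $Q_f[\mathbf D]$ in (1).*

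If some tiles partition $\mathbf Y^*$, this amounts to multiplying their factors $q_j[\mathbf T]$. Allowing removals gives more. Consider the example of the Introduction, with baseline $W$, adherence $M$ and biomarker $L$:

$$W\to A\to M\to L\to Y,\qquad W\to Y,\qquad A\to Y,\qquad A\leftrightarrow M.$$

Apply $f(W)$ along $A\to Y$, and a reference value $a$ along $A\to M$.

| Study | Randomized | Recorded | Tiles |
|---|---|---|---|
| Trial | $A$ | $L$ | $\{M,L\}$ |
| Laboratory | none | $M,L$ | $\{L\}$ |
| Cohort | none | $W,A,M,Y$ | $\{W\},\{L,Y\}$ |

No tiles partition $\mathbf Y^*=\{W,M,L,Y\}$. However, we may add $\{W\}$, add $\{M,L\}$, remove $\{L\}$ and add $\{L,Y\}$. Explicitly,

$$p(Y(f)=y)=\sum_{w,l,m}p(w)\,p(L(a)=l)\,(K^+)_{lm}\,p(y\mid w,A=f(w),m),\tag{2}$$

where $K^+$ is the pseudoinverse of $K_{ml}=p(l\mid m)$. Unlike the inversion formulas of Kuroki and Pearl (2014), this holds at every rank of $K$.

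The Appendix shows that no expression built from the data by sums, products and quotients equals (2). Hence do-calculus, together with marginalization, conditioning and the chain rule, is incomplete for partial studies.

Exchanges are a form of hybrid argument. On a chain they resemble Isbell's (1966) zigzags, and the criterion for database views to determine a path query (Afrati 2011; Kwiecień, Marcinkowski and Ostropolski-Nalewaja 2022).

## On Completeness

A study contains much information besides its tiles, and probabilities obey constraints that real arrays do not. Our main result is that neither fact helps.

**Theorem 2.** *If the tiles are not rigid, there are two models with strictly positive kernels that agree on every study but have different responses. The responses differ for some deterministic policies, and for almost all randomized policies. Thus the response is identified if and only if the tiles are rigid.*

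With one complete observational study there are no gaps, and every tile is a single district. Rigidity then says that every district is reachable and does not recant. This recovers Theorems 2 and 4 of Shpitser and Sarkar (2017).

The *gap graph* is the bipartite graph that joins each $\mathbf D\in\mathcal D$ to the gaps in $\partial\mathbf D$.

**Theorem 3.** *Identification is equivalent to the exchange criterion in each of the following cases.*

*(a) No three of the sets $\mathbf U_j\cap\mathbf L$ are pairwise incomparable under inclusion.*

*(b) The gap graph has a spanning forest in which, for each tile, its districts and unrecorded members induce a connected subgraph. This holds in particular if the gap graph is a forest.*

*In case (a), identification is decidable in polynomial time. In case (b) it is PSPACE-complete, even when the gap graph is a tree.*

Case (a) includes any two studies on any graph. It also includes any number of complete experiments or ancestral margins, since these produce no gaps.

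**Theorem 4.** *Identification from partial studies is undecidable. This remains true when $\mathcal G$ has no bidirected edges, all studies are observational, and all policies are constants.*

In particular, neither the exchange criterion nor any other decidable criterion is sound and complete in general.

## Conclusion

We characterized identification of path-specific policies from arbitrary partial studies. We made the characterization graphical in two broad cases, and showed that it cannot be made algorithmic in all cases. As in the earlier theory, completeness refers to unrestricted policies and unrestricted finite state spaces. A particular policy, or a known bound on the number of states, may permit further identification.

## Appendix

### Derivation For The Three-Study Example

Fix $w$ and $y$. Put $\mu_m=p(M(a)=m)$ and $h_l=p(y\mid w,A=f(w),l)$. The studies provide $\mu K$, $K$ and $Kh$, and the response given $w$ is $\mu Kh$. Since $KK^+K=K$, this equals $(\mu K)K^+(Kh)$, which proves (2).

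Now let all variables be binary. Let $W$ and the hidden variable $H$ be fair bits, and let $A=H$. Set $p(M=1\mid A,H)$ to $1/2$ if $A=H$, and to a free parameter otherwise. Let $Y$ depend only on $L$. Write

$$u=p(L(a)=1),\qquad k_m=p(L=1\mid m),\qquad v_m=p(Y=1\mid m).$$

Where $k_0\ne k_1$, these five numbers locally reparameterize the five free parameters of the model, so they fill an open set. Each data probability is a positive constant times one of these numbers or its complement. An expression using sums, products and quotients is therefore a rational function with no pole in $(0,1)^5$. But the response is

$$v_0+(v_1-v_0)\frac{u-k_0}{k_1-k_0},$$

which has a pole there. The two functions cannot agree on an open set.

### Proofs

**Lemma 1.** *Study $j$ determines $q_j[\mathbf S]$ for available $\mathbf S$.*

*Proof.* The data give $q_j[\mathbf V\setminus\mathbf X_j]$. Deleting a childless vertex sums it out if it is recorded, and changes nothing otherwise.

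Both operations preserve the property that a set contains the unrecorded parents of its members. So the $j$-components $\mathbf S_i$ of an available set $\mathbf S$ involve disjoint sets of hidden and unrecorded variables.

Let $\mathbf S^t$ consist of the first $t$ vertices of $\mathbf S$ in a topological order. Then $q_j[\mathbf S^t]$ is obtained by deletions, and equals $\prod_i q_j[\mathbf S^t\cap\mathbf S_i]$. The product of $q_j[\mathbf S^t]/q_j[\mathbf S^{t-1}]$, over those $t$ whose vertex lies in $\mathbf S_i$, telescopes to $q_j[\mathbf S_i]$. ∎

**Theorem 1.** *The exchange criterion implies rigidity, which implies identification.*

*Proof.* Let $g,g'$ have equal tile sums. For a union of districts $\mathbf S$, form the total using $g'$ inside $\mathbf S$ and $g$ outside. By (T2), the unrecorded members of a tile index no array outside the tile, so they can be summed first. An exchange therefore leaves this total unchanged. Passing from $\emptyset$ to $\mathbf Y^*$ gives $\mathrm{tot}(g)=\mathrm{tot}(g')$.

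Now fix values of $\mathbf N\setminus\mathbf L$ and take $g_{\mathbf D}=Q_f[\mathbf D]$. By (T1) and (T3), $g[\mathbf T,j]$ is $q_j[\mathbf T]$ evaluated at the suppliers' values, which is known by Lemma 1. Under rigidity, all arrays with these tile sums have the same total. By (T2), no gap is an outcome or an input to a policy in $\mathbf N$. So (1) depends on the arrays only through their totals. ∎

**Theorem 2.** *If the tiles are not rigid, the response is not identified.*

*Proof.* Let $g,g'$ have equal tile sums and different totals. We build a model from each. We draw on the parity constructions of Shpitser and Pearl (2006), on perturbation as in Evans (2018), and on the use of separate coordinates for separate experiments in S. Lee, Correa and Bareinboim (2019) and Kivva et al. (2022).

*Layers.* A layer gives each variable a finite coordinate set, which is also used by its policy vertices. It has its own independent uniform hidden variables. It gives each vertex $Z$ two real functions $k_Z^0,k_Z^1$ of the coordinates of $Z$ and its parents, and of its hidden parents. We require $k_Z^0$ to be positive, with average one over the coordinate of $Z$. Unspecified coordinates are trivial, and unspecified functions equal one. A *sign* takes values in $\{-1,1\}$.

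Given layers $\lambda$, each state space is the product of its coordinate sets. The kernel of $Z\in\mathbf N$ has density

$$\prod_\lambda k^0_{Z,\lambda}+\varepsilon\prod_\lambda k^1_{Z,\lambda}\tag{3}$$

relative to the uniform distribution. Outside $\mathbf N$ we keep only the first term. This defines the policies as well as the model.

For $\mathbf R\subseteq\mathbf Y^*\setminus\mathbf X_j$, let $\langle\mathbf R\rangle_{j,\lambda}$ be the average of

$$\prod_{V\in\mathbf R}k^1_{V,\lambda}\prod_{V\in\mathbf V\setminus(\mathbf X_j\cup\mathbf R)}k^0_{V,\lambda}$$

over the hidden variables and unrecorded coordinates of the layer. The density of study $j$ is

$$\sum_{\mathbf R}\varepsilon^{|\mathbf R|}\prod_\lambda\langle\mathbf R\rangle_{j,\lambda}.\tag{4}$$

Let $\theta_\lambda$ be the average of $\prod_{Z\in\mathbf N}k^1_{Z,\lambda}$ over all coordinates and hidden variables, with edges rerouted as in $\mathcal G_f$. We use four kinds of layers.

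*1. The sign layer.* Each directed edge of $\mathcal G_f$ within $\mathbf N$ gets a sign in the coordinate of its tail. Each bidirected edge within $\mathbf Y^*$ gets a hidden sign. Each outcome gets one more sign in its own coordinate. Let $k_Z^1$ be the product of the signs of the edges at $Z$, and of its outcome sign if it has one.

Each $Z\in\mathbf N$ is an outcome or has a child in $\mathbf N$. So $k_Z^1$ averages to zero over the coordinate of $Z$, and (3) is a strictly positive kernel for small $\varepsilon>0$.

Let $\tau$ be the product of the outcome signs, and expand $\mathbb E\,\tau(\mathbf Y(f))$ using (3). A term survives averaging in this layer only if the vertices using $k^1$ include $\mathbf Y$ and are closed under taking parents in $\mathcal G_f$. They must then be all of $\mathbf N$, in which case every sign occurs twice. Hence

$$\mathbb E\,\tau(\mathbf Y(f))=\varepsilon^{|\mathbf N|}\prod_{\lambda\ne\mathrm{sign}}\theta_\lambda.\tag{5}$$

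In study $j$, the factor $\langle\mathbf R\rangle_{j,\mathrm{sign}}$ vanishes if some hidden or unrecorded sign occurs exactly once. Policy vertices are absent from the study. So a nonzero factor requires the following:

- $\mathbf R$ is a union of members of $\mathcal D$.
- Every edge of $\mathcal G$ from $\mathbf U_j$ into $\mathbf R$ has its tail in $\mathbf R$ and is not rerouted.
- Every unrecorded member of $\mathbf R$ lies outside $\mathbf Y$, and all its $\mathcal G_f$-children in $\mathbf N$ lie in $\mathbf R$.

Each $j$-component of such an $\mathbf R$ satisfies (T1) and (T2).

*2. Recanting layers.* Add a layer for each $A$ and each pair $V_1,V_2\in\mathbf Y^*$ at which $A$ has different suppliers. The coordinate of $A$ is a sign $b$. Put $k^1_{V_1}=1+b$ and $k^1_{V_2}=1-b$.

In a study both vertices see the same sign, so $\langle\mathbf R\rangle_{j,\lambda}=0$ whenever $V_1,V_2\in\mathbf R$. In $\mathcal G_f$ they see coordinates of different vertices, so $\theta_\lambda=1$.

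*3. Unavailability layers.* Add a layer for each study $j$ and each nonempty $\mathbf T\subseteq\mathbf Y^*\setminus\mathbf X_j$ that satisfies (T1) and (T2) but not (T4). Let $\mathbf F$ be a minimal available superset of $\mathbf T$. Then $\mathbf F\ne\mathbf T$. By minimality, $\mathbf F$ is $j$-connected and each vertex of $\mathbf F\setminus\mathbf T$ has a child in $\mathbf F$.

Choose a spanning tree of $j$-links in $\mathbf F$ and give each link a sign. The sign is hidden if the link is bidirected, and lies in the coordinate of the unrecorded tail otherwise. For each $W\in\mathbf F\setminus\mathbf T$, choose an edge to a child in $\mathbf F$, and give it a further sign in the coordinate of $W$.

For $W\in\mathbf F$, let $\chi_W$ be the product of the signs on edges at $W$. In study $j$, each sign occurs at two vertices, so $\prod_{W\in\mathbf F}\chi_W=1$.

Put $\delta_W=1/2$ on $\mathbf F\setminus\mathbf T$, and choose real $\delta_W$ on $\mathbf T$ so that $\prod_{W\in\mathbf F}\delta_W=-1$. Let $k_W^1=1+\delta_W\chi_W$ on $\mathbf F$. On $\mathbf F\setminus\mathbf T$ let $k_W^0=k_W^1$. This has average one because of the further sign of $W$.

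If $\mathbf R\supseteq\mathbf T$, then $\langle\mathbf R\rangle_{j,\lambda}$ is an average of $\prod_{W\in\mathbf F}(1+\delta_W\chi_W)$, and all tree signs are averaged. Expand the product over subsets of $\mathbf F$. Every nonempty proper subset has a tree link leaving it, so its term vanishes. Therefore

$$\langle\mathbf R\rangle_{j,\lambda}=1+\prod_{W\in\mathbf F}\delta_W=0.$$

In $\theta_\lambda$ the product runs over $\mathbf F\cap\mathbf Y^*$, and nonempty proper subsets of $\mathbf F$ again contribute zero. Take a tree link between $\mathbf T$ and some $W\in\mathbf F\setminus\mathbf T$. By (T1) and (T2), either $W\notin\mathbf Y^*$ or the link is rerouted. In the first case there is no term for $\mathbf F$. In the second, the endpoints see independent copies of the link's sign, and that term vanishes. So $\theta_\lambda=1$.

*4. The array layer.* The coordinate set of a gap is its index set. Choose a vertex $V_{\mathbf D}$ in each district. Each bidirected edge within $\mathbf D$, and one private hidden parent of $V_{\mathbf D}$, carries a uniform tuple of indices for $\partial\mathbf D$.

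For $V\in\mathbf D$, let $k_V^1$ indicate that all tuples seen by $V$ are equal, and that they match the coordinates of the gaps among $V$ and its $\mathcal G_f$-parents. At $V_{\mathbf D}$, multiply this indicator by $g_{\mathbf D}$ evaluated at the private tuple.

Since $\mathbf D$ is connected, averaging over its hidden tuples gives $c_{\mathbf D}\,g_{\mathbf D}$ at the actual gap coordinates. Here $c_{\mathbf D}>0$ does not depend on $g$. So $\theta_\lambda$ is a fixed positive multiple of $\mathrm{tot}(g)$. If $\mathbf R$ is a disjoint union of tiles of study $j$, then by (T1), $\langle\mathbf R\rangle_{j,\lambda}$ is a fixed multiple of the product of their tile sums.

*Comparison.* Carry out the construction for $g$ and for $g'$ with the same small $\varepsilon$. Only the array layer differs, and the policies are the same.

By the first three kinds of layers, a term of (4) vanishes unless every $j$-component of $\mathbf R$ is a tile of study $j$. For the remaining terms the array factors agree. So the two models agree on every study. By (5), their responses differ.

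The difference is a nonzero polynomial on the space of policies, affine in each $f_P$. It is therefore nonzero almost everywhere, and at some deterministic choice. ∎

**Theorem 3.** *The exchange criterion is necessary in cases (a) and (b), with the stated complexities.*

*Proof.* By Theorems 1 and 2, the equivalence follows once we show that rigidity implies the exchange criterion. Note that exchanges are reversible, and that the complements of two sets related by an exchange are also related by one.

*Finding the tiles.* By (T1)–(T3), a tile of study $j$ is a component of $\mathbf Y^*$ under bidirected edges and non-rerouted edges out of $\mathbf U_j$. The same is true with $\mathbf U_j\cap\mathbf L$ in place of $\mathbf U_j$. So each study has at most $|\mathbf V|$ candidates.

To test (T4), start from $\mathbf V\setminus\mathbf X_j$. Repeatedly delete childless vertices outside $\mathbf T$ and pass to the $j$-component containing $\mathbf T$. Suppose this stops at $\mathbf F\ne\mathbf T$. Any operation on a superset of $\mathbf F$ that retains $\mathbf T$ also retains $\mathbf F$, so $\mathbf T$ is unavailable. All tiles are thus found in polynomial time.

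*Case (a).* By Dilworth's theorem, the sets $\mathbf U_j\cap\mathbf L$ form at most two chains. By the description of tiles as components, any two tiles from one chain are nested or disjoint.

The *cell* of a tile is what remains after removing the strictly smaller tiles of its chain. The cells of one chain are disjoint. Their indicator vectors in $\mathbb R^{\mathcal D}$ span the same space as those of its tiles.

Any union of cells of one chain can be reached from $\emptyset$. Process the tiles in decreasing order of size. When its turn comes, a tile is wholly inside or wholly outside the current set. Exchange it if its cell is on the wrong side.

Rigidity implies that the all-ones vector lies in the span of the tiles. Otherwise there is a vector $c$ orthogonal to every tile with $\sum_{\mathbf D}c_{\mathbf D}\ne0$. With singleton index sets, $g_{\mathbf D}=1$ and $g'_{\mathbf D}=\exp(c_{\mathbf D})$ then violate rigidity.

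So we can write $1=\alpha+\alpha'$, where $\alpha$ is a combination of cells of the first chain and $\alpha'$ of the second. The set $\mathbf S=\{\alpha>1/2\}$ is a union of cells of the first chain. Its complement $\{\alpha'\ge1/2\}$ is a union of cells of the second. Both can be reached from $\emptyset$. Taking complements in the second sequence connects $\mathbf Y^*$ to $\mathbf S$, which proves the criterion. Identification is therefore equivalent to the span condition, which is a linear system.

*Case (b).* Suppose the criterion fails. Each tile lies in one tree of the forest, so the criterion fails for the districts of some tree. On the other trees use singleton index sets and arrays equal to one. On this tree we use the Myhill–Nerode construction for tree automata.

Root the tree at a district. For each district $\mathbf D$, consider the unions of districts in its subtree. Let $C_{\mathbf D}$ be the set of their classes under exchanges of tiles contained in that subtree. The index set of a gap is the product of the $C_{\mathbf D}$ over its children in the tree.

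The indices immediately below $\mathbf D$ specify a class in each lower subtree. Let $\mathbf S$ be the union of representatives of these classes. The classes of $\mathbf S$ and $\mathbf S\cup\mathbf D$ in $C_{\mathbf D}$ do not depend on the representatives.

Let $g_{\mathbf D}$ indicate that the $\mathbf D$-entry of the index above $\mathbf D$ is the class of $\mathbf S$. Define $g'_{\mathbf D}$ in the same way with $\mathbf S\cup\mathbf D$. At the root, compare with the class of $\emptyset$ instead. The arrays ignore indices that are not adjacent in the tree.

A tile, with its unrecorded members, forms a connected subtree that contains all neighbors of those members. So its top vertex is a district, and the indicators determine its summed indices uniquely from the bottom up. Let $\mathbf S$ be the union of representatives given by the unsummed indices below the tile. The two tile sums test for the classes of $\mathbf S$ and $\mathbf S\cup\mathbf T$, which coincide.

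Thus $g$ and $g'$ have equal tile sums. But $\mathrm{tot}(g)=1$ and $\mathrm{tot}(g')=0$, because the set of all districts of the tree is not in the class of $\emptyset$. The tiles are not rigid.

*Complexity of (b).* Guessing one exchange at a time uses polynomial space, so the problem is in PSPACE by Savitch's theorem.

For hardness, take any family of subsets $\beta$ of a finite set of *bits*. Form the DAG with a path $A_b\to B_b\to Y$ for each bit $b$, and reroute each edge $A_b\to B_b$ to a constant policy. For each $\beta$, and for $\beta=\emptyset$, take an observational study whose unrecorded set is

$$\mathbf U(\beta)=\{B_b:b\in\beta\}\cup\{A_b:b\notin\beta\}.\tag{6}$$

Its only tile is $\{Y\}\cup\{B_b:b\in\beta\}$. If the family covers all bits, the gap graph is a tree. Since $\{Y\}$ is itself a tile, the criterion asks whether exchanges of the sets $\beta$ lead from no bits to all bits.

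The following problem is PSPACE-complete (Wrochna 2018). Given symmetric rules that replace two adjacent letters by two letters, and words $w,w'$ of equal length, decide whether $w$ can be rewritten to $w'$.

Encode a word by one *letter bit* (position, letter) for each position. For each nontrivial rule $u\leftrightarrow v$ and each two adjacent positions, form the pair $(J\setminus u,J\setminus v)$, where $J$ is the set of letter bits at those positions. Also form the pair $(J,J\setminus w)$, where $J$ is the set of all letter bits. Add to both members of each pair a *control bit* private to that pair, and a *lock bit* common to all pairs. We may assume that there are at least two pairs.

Starting from $\emptyset$ or from a word, an addition can only be followed by the removal of a member of the same pair. The possible net effects are no change, one rewriting step, or a passage between $\emptyset$ and $w$. So the exchange classes $C_0$ of $\emptyset$ and $C_1$ of $w'$ coincide exactly when $w$ rewrites to $w'$.

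Now add to the family the complement $\beta^*$ of $w'$. If $C_0=C_1$, the full set is reachable. Otherwise, consider $C_0$ together with the complements of the members of $C_1$. Members of $C_0$ and $C_1$ have at most one control bit, and the only subsets of $w'$ among them are $\emptyset\in C_0$ and $w'\in C_1$. So the only $\beta^*$-exchange touching this collection joins $\emptyset$ to the complement of $w'$. The collection is therefore closed under all exchanges, and it omits the full set. ∎

**Theorem 4.** *Identification from partial studies is undecidable.*

*Proof.* We use two published results. No algorithm decides, given a finitely presented group and a word, whether the word is trivial in every finite quotient (Slobodskoi 1981). In a finitely generated group of invertible real matrices, every nonidentity element survives in some finite quotient (Mal'cev 1940).

*The presentation.* After adding generators, we may present the given group on an alphabet $\Sigma$, with $|\Sigma|\ge4$ and distinct letters $e,e'$, by $e=1$ and relations of the form $ab=cd$. We include $e'e=ee$, and for each letter $a$ we include $ae=ea$ and a relation $a\bar a=ee$. Pad the word with copies of $e$, so that $w=w_1\cdots w_n$ contains $e$ and has even length $n\ge4$.

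*The bits.* Arrange sites $i\in\mathbb Z_n$ in a ring. At each $(i,i+1)$, place a *rule* with sides $(\{a\},\{b\})$ and $(\{c\},\{d\})$ for each relation $ab=cd$. Also place a start rule with sides $(\emptyset,\emptyset)$ and $(\{w_i\},\{w_{i+1}\})$.

Site $i$ has one letter bit for each member of $\Sigma$, and one control bit for each rule touching it. The following sets $\beta$ are *located at* $(i,i+1)$:

- For each rule $r$ there and each side $u$, the set $\beta(r,u)$ consists of the two control bits of $r$ and all letter bits of the two sites outside $u$.
- The set $\beta_i$ consists of all bits of site $i$ except $e$ and $e'$.

*The causal instance.* There are roots $L_i$ and outcomes $Y_i$, with edges $L_i\to Y_i\leftarrow L_{i+1}$. Each bit $b$ of site $i$ gives a path $A_b\to B_b\to Y_i$, whose first edge is rerouted to a constant policy.

All studies are observational. In the notation of (6), one study omits $\mathbf U(\emptyset)$. For each $\beta$ located at $(i,i+1)$, another omits $\mathbf U(\beta)\cup\{L_{i+1}\}$. The tiles are the singletons $\{L_i\}$ and $\{Y_i\}$, and the sets $\{Y_i,L_{i+1},Y_{i+1}\}\cup\{B_b:b\in\beta\}$.

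Let $g,g'$ have equal tile sums, so that they agree at each $L_i$ and $Y_i$. For a set $s$ of bits of site $i$, sum the array of $Y_i$ against $g'_{B_b}$ for $b\in s$, and against $g_{B_b}$ for the other bits of the site. Multiply by $g_{L_{i+1}}$. This gives a matrix $M_i(s)$ with rows indexed by $L_i$ and columns by $L_{i+1}$. The tile equations imply:

> $(*)$ The product $M_i(s)M_{i+1}(s')$ is unchanged when a set located at $(i,i+1)$, and disjoint from $(s,s')$, is added to $(s,s')$.

The two totals are $\operatorname{tr}\prod_iM_i(\emptyset)$ and $\operatorname{tr}\prod_iM_i(\mathrm{all})$.

Conversely, any matrices satisfying $(*)$ come from arrays with equal tile sums. Take $g_{B_b}=(1,0)$ and $g'_{B_b}=(0,1)$, the array $1$ at each $L_i$, and the array $M_i$ at $Y_i$. By Theorems 1 and 2, the response is identified exactly when $(*)$ forces the two traces to be equal. We show that this happens exactly when $w$ is trivial in every finite quotient.

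*Suppose $w$ is trivial in every finite quotient.* Let $\hat a$ be the block-cyclic matrix with blocks $M_i(\{a\})$. Adding $\beta(r,u)$ to $u$ gives the same pair for both sides $u$ of a rule. So $(*)$ gives $\hat a\hat b=\hat c\hat d$ for each relation. In particular, $\hat e$ commutes with every $\hat a$.

For large $k$, the space is the direct sum of the image and kernel of $\hat e^{nk}$. Both are invariant under every $\hat a$. Both also split along the blocks, because $\hat e^n$ is block diagonal.

Let $z$ be a word of length $n$ that contains $e$ and is trivial in every finite quotient. On the image, $a\mapsto\hat a\hat e^{-1}$ represents the group, so $\hat z=\hat e^n$ there by Mal'cev's theorem. On the kernel, $\hat z$ and $\hat e^n$ are both nilpotent. Taking traces on the first block shows that $\operatorname{tr}\prod_iM_i(\{z_i\})$ is the same for all such words $z$.

The matrices $M_i^c(s)=M_i(\text{complement of }s)$ also satisfy $(*)$, so the same conclusion holds for them. Let $z=ee'e\cdots e$, and let $z'$ be $z$ with $e$ and $e'$ interchanged. Then

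$$\begin{aligned}
\operatorname{tr}\prod M_i(\emptyset)&=\operatorname{tr}\prod M_i(\{w_i\})=\operatorname{tr}\prod M_i(\{z_i\})\\
&=\operatorname{tr}\prod M_i^c(\{z'_i\})=\operatorname{tr}\prod M_i^c(\{w_i\})=\operatorname{tr}\prod M_i^c(\emptyset).
\end{aligned}$$

The first and last equalities use the start rules, and the third uses the sets $\beta_i$. So the totals agree.

*Suppose $w\ne1$ in a finite quotient $\Gamma$.* We assign values in $\Gamma$ to certain states.

The *low* states of site $i$ are $\emptyset$, the singletons $\{a\}$ for $a\in\Sigma$, and $\{e,e'\}$. Their values are $w_i$, $a$ and $1$, respectively. Their complements are the *high* states. These have value $1$, except that the complement of $\{e,e'\}$ has value $w_i$.

A *pending pair* is obtained by adding $\beta(r,u)$ to a pair of low states contained in $u$. Its value is the product of the values of those low states. To see that this is well defined, let $Z$ be its set of missing letters. It can arise from both sides $u,v$ of $r$ only if $Z\subseteq u\cap v$. If $Z$ is empty, the rule gives equal values. Otherwise $u$ and $v$ share a letter at one site, and cancellation shows that their letters at the other site are equal in $\Gamma$.

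Complements of these pairs are also called pending, and have value $1$. A half of a pending pair has exactly one control bit, or all but one, so it is neither low nor high.

Let $\rho$ be the regular representation of $\Gamma$. Let $E_{\cdot\cdot}$ denote matrix units indexed by $0$ and the pending pairs. Define $M_i(s)$ as the sum of the following terms:

- $\rho(\text{value of }s)\otimes E_{00}$, if $s$ is low or high;
- $\rho(\text{value of }\pi)\otimes E_{0\pi}$, for each pending $\pi$ at $(i,i+1)$ with first half $s$;
- $I\otimes E_{\pi0}$, for each pending $\pi$ at $(i-1,i)$ with second half $s$.

Property $(*)$ holds for $\beta_i$. The states disjoint from it are the four subsets of $\{e,e'\}$, and each becomes a high state of the same value.

Now take $\beta=\beta(r,u)$ at $(i,i+1)$. Consider a half, at one of these sites, of a pending pair for another rule. Either it has all but at most one letter and lacks the control bit of $r$, or it has at most one letter and has that control bit. In both cases it meets the part of $\beta$ at its site without containing it. Such halves therefore occur on neither side of an exchange of $\beta$.

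Call a pair at $(i,i+1)$ *valid* if it is pending, or if each of its states is low or high. In the latter case its value is the product of the two values. On either side of an exchange of $\beta$, the matrix product is $\rho(\text{value})\otimes E_{00}$ for a valid pair, and zero otherwise.

A valid pair disjoint from $\beta$ is of one of two kinds.

- It is a low pair contained in $u$. Adding $\beta$ gives a pending pair of the same value.
- It is a complemented pending pair for $r$, with letter set $Z\subseteq u$. Adding $\beta$ gives the complement of $u\setminus Z$. This is a high pair, and both pairs have value $1$.

Validity is preserved by complementation, so removing $\beta$ also preserves validity. This proves $(*)$.

The two traces are $\operatorname{tr}\rho(w)=0$ and $\operatorname{tr}\rho(1)=|\Gamma|$, so the response is not identified. An algorithm for identification would therefore decide Slobodskoi's problem. ∎
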